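Claude

*Autonomous unpublished manuscript*

CONVERGENCE ESTIMATES FOR PRECONDITIONED INVERSE ITERATION WITH A PRESCRIBED PRECONDITIONER

ABSTRACT. The classical sharp estimates for preconditioned inverse iteration (PINVIT) describe the poorest preconditioner of a given quality. Here the symmetric positive definite preconditioner is arbitrary but fixed. For Rayleigh quotients between two consecutive eigenvalues we characterize descent and, where it holds, determine the exact worst case of one step and prove multistep estimates in terms of the spectrum of the iteration matrix. Under the classical assumption on the preconditioner, and at the price of a constant prefactor, the resulting rate is at most that of Knyazev and Neymeyr. It is strictly smaller apart from an explicit exceptional case. For a simple smallest eigenvalue and Rayleigh quotients in the lower half of the first gap, the worst-case number of steps which halves the error is determined up to a logarithmic factor.

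## 1. INTRODUCTION

Consider real symmetric positive definite $n\times n$ matrices $A$ and $B$. The eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ of $A$ are counted with multiplicity, and $x_1,\dots,x_n$ are corresponding orthonormal eigenvectors. One step of preconditioned inverse iteration (PINVIT) reads

$$x'=x-B^{-1}(Ax-\lambda x),\qquad \lambda=\lambda(x)=\frac{(x,Ax)}{(x,x)}. \tag{1.1}$$

We fix an index $i$ with $\lambda_i<\lambda_{i+1}$ and measure the error by

$$\Delta(\lambda)=\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda},\qquad \lambda<\lambda_{i+1}. \tag{1.2}$$

The classical theory assumes that

$$\|I-B^{-1}A\|_A\le\gamma<1. \tag{1.3}$$

Neymeyr [13, Theorem 1.1] computed the maximum of $\lambda(x')$ over all $x$ with a given Rayleigh quotient and over all $B$ satisfying (1.3). For $\lambda_i<\lambda<\lambda_{i+1}$, Knyazev and Neymeyr [10] derived the compact form

$$\Delta(\lambda(x'))\le\sigma^2\Delta(\lambda),\qquad \sigma=\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}; \tag{1.4}$$

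shorter proofs are found in [2, 11]. These results are sharp for the class (1.3). A computation, however, usually works with one matrix $B$, for which they can be far too pessimistic. The rates for preconditioned steepest descent in [14] and for a variant of PINVIT in [1] also rest on spectral equivalence constants of $A$ and $B$.

A second group of estimates uses the spectrum of the preconditioned *shifted* matrix. It begins with Samokish's analysis of steepest descent [16], see also [4, 15], and includes the estimate of Golub and Ye [6]. The bounds in [4, 6, 16] give the asymptotic factor for the given preconditioner together with a correction of order $\sqrt{\lambda-\lambda_1}$, so that they guarantee contraction only close to the eigenvalue. Our aim is an estimate with the factor of the given preconditioner which holds on the whole interval $]\lambda_i,\lambda_{i+1}[$.

Denote by $\nu_1(\lambda)\le\dots\le\nu_n(\lambda)$ the eigenvalues of $B^{-1}(A-\lambda I)$. The sign of $\nu_j(\lambda)$ is that of $\lambda_j-\lambda$. We put

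$$E=I-B^{-1}(A-\lambda I),\qquad q(\lambda)=\frac{\max_{l>i}|1-\nu_l(\lambda)|}{1-\nu_i(\lambda)},\qquad\lambda\in[\lambda_i,\lambda_{i+1}]. \tag{1.5}$$

For $\lambda_i<\lambda<\lambda_{i+1}$ let $\theta_1\le\dots\le\theta_i$ be the Ritz values of $A$ in the invariant subspace of $B^{-1}(A-\lambda I)$ which belongs to the negative eigenvalues. The *tilt* $p(\lambda)\in[0,1[$ of this subspace is defined by

$$\varepsilon=\sum_{j\le i}\Big(\frac1{\lambda-\theta_j}-\frac1{\lambda-\lambda_j}\Big),\qquad p(\lambda)^2=\frac{\varepsilon}{\varepsilon+(\lambda-\lambda_i)^{-1}+(\lambda_{i+1}-\lambda)^{-1}}. \tag{1.6}$$

Finally, $\kappa$ is the ratio of the largest to the smallest eigenvalue of $B^{-1}A$, and with $X=[x_1,\dots,x_i]$ we set

$$K=\det(X^TBX)\,\det(X^TB^{-1}X).$$

For $i=1$ one has $K=1/\sin^2\varphi$, where $\varphi$ is the angle of distortion introduced in [1]. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

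**Theorem 1.1.** *Let $B$ be symmetric positive definite, let $\lambda_i<\lambda<\lambda_{i+1}$, and write $p=p(\lambda)$, $q=q(\lambda)$, $e_i=1-\nu_i(\lambda)$.*

(1) *PINVIT decreases the Rayleigh quotient of every $x$ with $\lambda(x)=\lambda$ if and only if $q<1$. In this case*

$$\max_{\lambda(x)=\lambda}\lambda(x')=\lambda-\sup_{q^2e_i^2<t<e_i^2}\big\|E^2(tI-E^2)^{-1}(A-\lambda I)^{-1}\big\|^{-1}. \tag{1.7}$$

(2) *If $q<1$ and $\lambda(x)=\lambda$, then*

$$\Delta(\lambda(x'))\le\Big(\frac{p+q}{1+pq}\Big)^2\Delta(\lambda). \tag{1.8}$$

*For $n=2$ equality is attained for every such $B$. For any $A$ and $\lambda$ and any prescribed $p,q\in[0,1[$ it is attained for some $B$.*

(3) *Let $\lambda^{(0)},\dots,\lambda^{(k)}\in\,]\lambda_i,\lambda_{i+1}[$ be the Rayleigh quotients of consecutive iterates, and let $q(\lambda^{(j)})\le q_j<1$ for $j<k$. Then*

$$\Delta(\lambda^{(k)})\le K\,\prod_{j<k}\frac{1+q_j}{2}\;\Delta(\lambda^{(0)}), \tag{1.9}$$

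$$\Delta(\lambda^{(k)})\le K^a\prod_{j<k}\Big(q_j^2+\frac{1-q_j^2}{a}\Big)\,\Delta(\lambda^{(0)})\qquad\text{for every }a\ge1. \tag{1.10}$$

*If in addition $q_j\ge\varrho>0$ for all $j<k$, then*

$$\Delta(\lambda^{(k)})\le(8i\kappa K)^{8/\varrho}\,\prod_{j<k}q_j^2\;\Delta(\lambda^{(0)}). \tag{1.11}$$

(4) *If (1.3) holds, then $\kappa\le\frac{1+\gamma}{1-\gamma}$, $K\le(1-\gamma^2)^{-i}$ and*

$$\max_{\lambda_i\le\mu\le\lambda_{i+1}}q(\mu)\le\sigma. \tag{1.12}$$

*Inequality (1.12) is strict unless an eigenvector $x$ of $A$ for the eigenvalue $\lambda_{i+1}$ satisfies $Ax=(1-\gamma)Bx$.*

Neymeyr's bound is the maximum of (1.7) over the class (1.3), so that part (1) refines it for each single preconditioner. Parts (3) and (4) replace the rate $\sigma^2$ by $\varrho^2$ for any $\varrho\in\,]0,1[$ which is not smaller than the maximum in (1.12). Under (1.3) the prefactor is bounded in terms of $i$, $\gamma$ and $\varrho$. It does not depend on $n$, on $\lambda_n$, on the gap or on the initial vector, so that mesh independence is preserved. The constant in (1.11) has not been optimized, and (1.9) or (1.10) is preferable for moderate accuracies.

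The factor $q(\lambda_i)^2$ is attained in the limit $\lambda^{(0)}\to\lambda_i$ for every $B$, see Lemma 3.1. The next theorem shows that the values of $q$ inside the interval matter as well.

**Theorem 1.2.** *Let $i=1$ and $\lambda_1<\bar\lambda\le(\lambda_1+\lambda_2)/2$. Let $B$ be symmetric positive definite with $q_*:=\max_{[\lambda_1,\bar\lambda]}q<1$. Denote by $N$ the least number of steps which at least halves $\lambda-\lambda_1$ for every initial vector with $\lambda^{(0)}\le\bar\lambda$. Define $N_W$ in the same way for the error measure $W(\lambda)=|\nu_1(\lambda)|/(\lambda_2-\lambda)$. Then*

$$\frac{q_*}{96(1-q_*)}\le N\le\Big\lceil\frac{2\ln(4K)}{1-q_*}\Big\rceil,\qquad \frac{q_*}{96(1-q_*)}\le N_W\le\Big\lceil\frac{2\ln2}{1-q_*}\Big\rceil. \tag{1.13}$$

To see what is gained, take a preconditioner which is poor in one direction,

$$B=B_0+\omega\,bb^T,\qquad\omega\to\infty,$$

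where $B_0-A$ is positive semidefinite, $\lambda_1$ is simple and $(b,x_1)(b,x_2)\ne0$. Then $1-\sigma=O(1/\omega)$, even if (1.4) is applied to the best shifted matrix $A-sI$. Thus (1.4) asks for a number of steps of order $\omega$ to halve $\Delta$. By (1.9), $O(\sqrt\omega\,\ln\omega)$ steps suffice for every initial vector with $\lambda^{(0)}<\lambda_2$. This is proved in Appendix A.

The new estimates have three limitations. Part (3) needs one symmetric preconditioner for all steps, whereas (1.4) allows it to vary. For $n>2$ we do not claim that the closed form (1.8) is always below Neymeyr's bound. As in [13], nothing is said about the passage from one eigenvalue interval to the next.

Freezing the Rayleigh quotient and studying $B^{-1}(A-\lambda I)$ is an established idea, see [6], [8, Chapter 4] and [12]. For iterations with functions of $A$, where no tilt occurs, the contraction of $\Delta$ by a squared ratio of eigenvalues is classical [8, Theorem 1.1.1]. To our knowledge, the new ingredients are the sharp treatment of the tilt and a monotone determinant $D(\lambda)$ which limits the total delay that the tilt can cause.

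Section 2 develops these two ingredients. Section 3 contains the proofs of both theorems and an extension to methods with optimized steps.

## 2. GEOMETRY OF THE LEVEL SETS OF THE RAYLEIGH QUOTIENT

We write $P\preceq Q$ if $Q-P$ is positive semidefinite. Besides the Courant–Fischer principle we use two standard results [7].

- *Interlacing.* For a symmetric definite pencil, the $k$th smallest Ritz value in a subspace of codimension $d$ lies between the $k$th and the $(k+d)$th smallest eigenvalue.
- *Ostrowski's theorem.* If $H$ is symmetric and $C$ is symmetric positive definite, the $j$th eigenvalue of $CH$ is the $j$th eigenvalue of $H$ times a number between the extreme eigenvalues of $C$.

2.1. **A basis adapted to the preconditioner.**

Let $\alpha\le\beta$ be the extreme eigenvalues of $C=A^{1/2}B^{-1}A^{1/2}$, so that $\kappa=\beta/\alpha$. Since $B^{-1}(A-\lambda I)$ is similar to $C(I-\lambda A^{-1})$, Ostrowski's theorem gives

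$$\nu_j(\lambda)=\vartheta_j(\lambda)\Big(1-\frac\lambda{\lambda_j}\Big),\qquad\alpha\le\vartheta_j(\lambda)\le\beta. \tag{2.1}$$

By the Courant–Fischer principle the functions $\nu_j$ are continuous and decreasing.

Fix $\lambda\in\,]\lambda_i,\lambda_{i+1}[$ and let $S=A-\lambda I$. Choose $B$-orthogonal eigenvectors $y_j$ of $B^{-1}S$ for the eigenvalues $\nu_j=\nu_j(\lambda)$, scaled by $|(y_j,Sy_j)|=1$. With $Y=[y_1,\dots,y_n]$ and $J=\operatorname{diag}(-I_i,I_{n-i})$ we have

$$Y^TSY=J,\quad Y^TBY=\operatorname{diag}(|\nu_j|^{-1}),\quad S^{-1}=YJY^T,\quad B^{-1}=\sum_j|\nu_j|\,y_jy_j^T. \tag{2.2}$$

We split $Y=[Y_-,Y_+]$ after the $i$th column, and coordinate vectors $\eta=(\eta_-,\eta_+)$ accordingly. A nonzero vector $Y\eta$ has the Rayleigh quotient $\lambda$ if and only if $|\eta_-|=|\eta_+|$. The Euclidean norm is represented by the Gram matrix

$$G=Y^TY=\begin{pmatrix}G_-&F\\F^T&G_+\end{pmatrix}.$$

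Let $\theta_{i+1}\le\dots\le\theta_n$ be the Ritz values of $A$ in the range of $Y_+$. For $j\le i<l$ put

$$u_j=\frac1{\lambda-\lambda_j},\quad\tilde u_j=\frac1{\lambda-\theta_j},\quad v_l=\frac1{\lambda_l-\lambda},\quad\tilde v_l=\frac1{\theta_l-\lambda},$$

and abbreviate $u=u_i$, $v=v_{i+1}$ and $L=u+v+\varepsilon$. Thus $p^2=\varepsilon/L$. The following lemma shows that $\varepsilon$ controls all blocks of $G$.

**Lemma 2.1.** *The eigenvalues of $G_-$ are the $\tilde u_j$ and those of $G_+$ are the $\tilde v_l$. They satisfy $\tilde u_j\ge u_j$, $\tilde v_l\ge v_l$ and*

$$\varepsilon=\sum_{j\le i}(\tilde u_j-u_j)=\sum_{l>i}(\tilde v_l-v_l)\ge0. \tag{2.3}$$

*Moreover,*

$$\|G_-\|\le u+\varepsilon,\qquad\|G_+\|\le v+\varepsilon,\qquad\|F\|^2\le\varepsilon L. \tag{2.4}$$

*Proof.* By (2.2) we have $Y_\pm^T(A-\theta I)Y_\pm=\pm I+(\lambda-\theta)G_\pm$. This identifies the eigenvalues of $G_\pm$ and shows that $\theta_j<\lambda<\theta_l$. Interlacing gives $\theta_j\ge\lambda_j$ and $\theta_l\le\lambda_l$, that is, $\tilde u_j\ge u_j$ and $\tilde v_l\ge v_l$.

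The matrix $JG=Y^{-1}S^{-1}Y$ has the eigenvalues $-u_j$ and $v_l$. Taking its trace proves (2.3). Each summand in (2.3) lies in $[0,\varepsilon]$, which yields the first two bounds in (2.4).

The trace of $(JG)^2$ is $\operatorname{tr}G_-^2+\operatorname{tr}G_+^2-2\operatorname{tr}FF^T$. Hence

$$2\operatorname{tr}FF^T=\sum_{j\le i}(\tilde u_j^2-u_j^2)+\sum_{l>i}(\tilde v_l^2-v_l^2)\le\varepsilon(2u+\varepsilon)+\varepsilon(2v+\varepsilon)=2\varepsilon L.\qquad\square$$

2.2. **Extremal properties of the cone $C_q(\lambda)$.**

For an arbitrary number $q\in[0,1[$ define

$$C_q(\lambda)=\{Y\eta;\ \eta\ne0,\ |\eta_+|\le q|\eta_-|\}.$$

We shall use repeatedly that for $\delta\ge0$

$$\frac{\Delta(\lambda-\delta)}{\Delta(\lambda)}=\frac{1-\delta u}{1+\delta v}=1-\frac{\delta(u+v)}{1+\delta v}. \tag{2.5}$$

**Lemma 2.2.** *Every $z\in C_q(\lambda)$ satisfies $\lambda(z)<\lambda$ and*

$$\Delta(\lambda(z))\le\Big(\frac{p+q}{1+pq}\Big)^2\Delta(\lambda).$$

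*Proof.* Scale $z=Y\eta$ so that $|\eta_-|=1$, and let $r=|\eta_+|\le q$. Then $\lambda-\lambda(z)=(1-r^2)/|z|^2>0$, and (2.5) becomes

$$\frac{\Delta(\lambda(z))}{\Delta(\lambda)}=\frac{|z|^2-u(1-r^2)}{|z|^2+v(1-r^2)}.$$

The right-hand side increases with $|z|^2$. By (2.4),

$$|z|^2\le R:=u+\varepsilon+2r\sqrt{\varepsilon L}+(v+\varepsilon)r^2.$$

Now $R-u(1-r^2)=L(p+r)^2$ and $R+v(1-r^2)=L(1+pr)^2$. Since $p<1$, the quotient $(p+r)/(1+pr)$ increases with $r$. □

2.3. **The function $D(\lambda)$.**

Lemma 2.2 allows a step to be much slower than $q^2$ if the tilt is large. We show that such a step changes the function

$$D(\lambda)=\prod_{j\le i}\frac{|\nu_j(\lambda)|}{\lambda-\lambda_j},\qquad\lambda_i<\lambda<\lambda_{i+1}, \tag{2.6}$$

by a definite amount, and that the total change of $D$ is bounded.

**Lemma 2.3.** *Let $\lambda_i<\mu<\lambda<\lambda_{i+1}$ and $p=p(\lambda)$. Then*

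$$\frac{D(\lambda)}{D(\mu)}\ge1+\frac{p^2}{1-p^2}\Big(1-\frac{\Delta(\mu)}{\Delta(\lambda)}\Big). \tag{2.7}$$

*In particular, $D$ is nondecreasing.*

*Proof.* Computing the determinant of $B^{-1}(A-\mu I)$ gives

$$D(\mu)=\det B^{-1}\prod_{l>i}\frac{\lambda_l-\mu}{\nu_l(\mu)},$$

and likewise for $\lambda$. Let $\delta=\lambda-\mu$, and take $Y_+$ at the level $\lambda$. By (2.2) the pencil $(A-\mu I,B)$ is represented on the range of $Y_+$ by $I+\delta G_+$ and $\operatorname{diag}(\nu_l(\lambda)^{-1})$. Its Ritz values in this subspace are positive. By interlacing they are bounded from above, in order, by $\nu_{i+1}(\mu),\dots,\nu_n(\mu)$. Therefore

$$\prod_{l>i}\nu_l(\mu)\ge\det(I+\delta G_+)\prod_{l>i}\nu_l(\lambda).$$

With Lemma 2.1 we conclude that

$$\frac{D(\lambda)}{D(\mu)}\ge\prod_{l>i}\frac{1+\delta\tilde v_l}{1+\delta v_l}\ge1+\sum_{l>i}\frac{\delta(\tilde v_l-v_l)}{1+\delta v_l}\ge1+\frac{\delta\varepsilon}{1+\delta v}.$$

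This is (2.7), because of (2.5) and $\varepsilon/(u+v)=p^2/(1-p^2)$. □

**Lemma 2.4.** *For $\lambda_i<\lambda<\lambda_{i+1}$ one has*

$$\det(X^TBX)^{-1}\le D(\lambda)\le\det(X^TB^{-1}X). \tag{2.8}$$

*Hence the ratio of any two values of $D$ is at most $K$. Furthermore,*

$$1\le K\le\Big(\frac{(\kappa+1)^2}{4\kappa}\Big)^i. \tag{2.9}$$

*Proof.* Let $\Sigma=\operatorname{diag}(\lambda-\lambda_j)_{j\le i}$. The Ritz values of $(S,B)$ in the range of $X$ are the eigenvalues of $-(X^TBX)^{-1}\Sigma$. They are negative and, in order, not smaller than $\nu_1,\dots,\nu_i$. This proves the lower bound in (2.8).

From $S\succeq-X\Sigma X^T$ it follows that $\nu_1,\dots,\nu_i$ are, in order, not smaller than the negative eigenvalues of $-B^{-1}X\Sigma X^T$. These are the eigenvalues of $-\Sigma X^TB^{-1}X$, which proves the upper bound. In particular $K\ge1$.

The remaining inequality is a known bound of Kantorovich type, cf. [3]; we include the argument. Since the columns of $X$ are eigenvectors of $A$, we have $K=\det(X^TCX)\det(X^TC^{-1}X)$. Let $c_j$ be the eigenvalues of $X^TCX$. From $\alpha\beta C^{-1}\preceq(\alpha+\beta)I-C$ we obtain

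$$K\le\prod_{j\le i}\frac{c_j(\alpha+\beta-c_j)}{\alpha\beta}\le\Big(\frac{(\alpha+\beta)^2}{4\alpha\beta}\Big)^i.\qquad\square$$

2.4. **Behavior of the tilt near the eigenvalues.**

For (1.11) we also need that $p$ vanishes at both ends of the interval, with a bound which does not involve $n$ or the gap.

**Lemma 2.5.** *Let $\xi=(\lambda_{i+1}/\lambda_i)\,\Delta(\lambda)$. Then $p(\lambda)^2\le i\kappa\min\{\xi,\xi^{-1}\}$.*

*Proof.* From $A\preceq\beta B$ and (2.2) we get

$$\lambda G=Y^TAY-J\preceq\beta\operatorname{diag}(|\nu_j|^{-1})-J. \tag{2.10}$$

By (2.1) the leading block gives $\lambda\operatorname{tr}G_-\le\sum_{j\le i}(1+\kappa\lambda_ju_j)$. Since $\lambda u_j=1+\lambda_ju_j$, it follows that

$$\lambda\varepsilon\le(\kappa-1)\sum_{j\le i}\lambda_ju_j\le i\kappa\lambda_iu.$$

The trailing block of (2.10) gives $\lambda\tilde v_l\le\beta/\nu_{i+1}\le\kappa\lambda_{i+1}v$ for all $l>i$. For $l>2i$ interlacing yields $\theta_l\ge\lambda_{l-i}>\lambda$, so that $\tilde v_l\le v_{l-i}$. By (2.3),

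$$\lambda\varepsilon\le\lambda\sum_{i<l\le\min\{2i,n\}}\tilde v_l\le i\kappa\lambda_{i+1}v.$$

Finally, $p^2\le\varepsilon/(u+v)$, $\lambda(u+v)=\lambda_iu+\lambda_{i+1}v$ and $\xi=\lambda_{i+1}v/(\lambda_iu)$. The two bounds for $\lambda\varepsilon$ now give the assertion. □

## 3. CONVERGENCE ESTIMATES FOR A FIXED PRECONDITIONER

3.1. **Upper bounds for the Rayleigh quotient.**

In the basis $Y$ a step of PINVIT is a diagonal scaling. With $e_j=1-\nu_j$ and $\mathcal E=\operatorname{diag}(e_j)$, a vector $x=Y\eta$ with $\lambda(x)=\lambda$ is mapped to $x'=Ex=Y\mathcal E\eta$.

*Proof of Theorem 1.1.* (1) We have $|\eta_-|=|\eta_+|>0$. Moreover, $e_j\ge e_i>1$ for $j\le i$ and $|e_l|\le qe_i$ for $l>i$. Hence $x'\ne0$. If $q<1$, then $x'\in C_q(\lambda)$ and so $\lambda(x')<\lambda$. If $q\ge1$, choose $l>i$ with $|e_l|=qe_i$ and take $x=y_i+y_l$. Then $(x',Sx')=e_l^2-e_i^2\ge0$, so that the Rayleigh quotient does not decrease.

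Let $q<1$. The maximum of $1/(\lambda-\lambda(x'))$ on the level set is

$$\phi^*=\max\Big\{\frac{|Y\mathcal E\eta|^2}{-(\eta,J\mathcal E^2\eta)};\ \eta\ne0,\ (\eta,J\eta)=0\Big\}.$$

The diagonal matrix $M_t=J(tI-\mathcal E^2)$ is positive definite exactly for $q^2e_i^2<t<e_i^2$. On the constraint set the denominator equals $(\eta,M_t\eta)$. For these $t$, dropping the constraint gives

$$\phi^*\le\phi(t):=\max_{\eta\ne0}\frac{|Y\mathcal E\eta|^2}{(\eta,M_t\eta)}=\|Y\mathcal E^2M_t^{-1}Y^T\|=\|E^2(tI-E^2)^{-1}S^{-1}\|.$$

For the converse we use Finsler's theorem [5]: if $P,Q$ are real symmetric and $(\eta,P\eta)>0$ for all $\eta\ne0$ with $(\eta,Q\eta)=0$, then $P+tQ$ is positive definite for some real $t$. For $\phi>\phi^*$ it applies to $P=-J\mathcal E^2-\phi^{-1}\mathcal EG\mathcal E$ and $Q=J$. Thus $M_t-\phi^{-1}\mathcal EG\mathcal E$ is positive definite for some $t$. Then $M_t$ is positive definite and $\phi(t)<\phi$. Hence $\phi^*=\inf_t\phi(t)$, which is (1.7).

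(2) Inequality (1.8) follows from Lemma 2.2. For $n=2$ the proof of Lemma 2.1 gives equality throughout (2.4). One of the vectors $x=y_1\pm y_2$ then leads to $r=q$ and $|z|^2=R$ in the proof of Lemma 2.2, so that (1.8) is attained.

Now let $n$ be arbitrary and prescribe $p,q\in[0,1[$. Put $\hat x_j=|\lambda_j-\lambda|^{-1/2}x_j$ and

$$y_i=\frac{\hat x_i+p\hat x_{i+1}}{\sqrt{1-p^2}},\qquad y_{i+1}=\frac{p\hat x_i+\hat x_{i+1}}{\sqrt{1-p^2}},\qquad y_j=\hat x_j\ \text{ otherwise}.$$

Then $Y^TSY=J$. For $B^{-1}=\frac{1-q}{1+q}YY^T$ we have $B^{-1}SY=\frac{1-q}{1+q}YJ$, whence $q(\lambda)=q$. Also $\varepsilon=|y_i|^2-u=p^2(u+v)/(1-p^2)$, whence $p(\lambda)=p$. The vector $y_i+y_{i+1}$ is mapped to a multiple of $(1+pq)\hat x_i+(p+q)\hat x_{i+1}$, which gives equality in (1.8).

(3) Consider step $j$ and suppress the index in

$$p=p(\lambda^{(j)}),\quad q=q_j,\quad s=\frac{p+q}{1+pq},\quad w=\frac{1-q^2}{(1+pq)^2},\quad\tau=\frac{\Delta(\lambda^{(j+1)})}{\Delta(\lambda^{(j)})}.$$

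Note that $0<w\le1$ and $1-s^2=(1-p^2)w$. Lemma 2.2 gives

$$\tau\le s^2,\qquad\text{that is,}\qquad1-\tau\ge(1-p^2)w. \tag{3.1}$$

This is the only property of the iteration used in the rest of part (3). With $D_j=D(\lambda^{(j)})$, Lemma 2.3 turns it into

$$D_j/D_{j+1}\ge1+p^2w. \tag{3.2}$$

For $a\ge1$ Bernoulli's inequality yields

$$\tau\Big(\frac{D_{j+1}}{D_j}\Big)^a\le\frac{s^2}{1+ap^2w}=\frac{(p+q)^2}{(1+pq)^2+ap^2(1-q^2)}. \tag{3.3}$$

For $a=1$ this reads

$$\frac{D_{j+1}\Delta(\lambda^{(j+1)})}{D_j\,\Delta(\lambda^{(j)})}\le1-\frac{1-q^2}{1+2pq+p^2}\le\frac{1+q}2. \tag{3.4}$$

For general $a$ write $p+q=q(1+pq)+(1-q^2)p$. By the Cauchy–Schwarz inequality the right-hand side of (3.3) is then at most $q^2+(1-q^2)/a$. We multiply these bounds over $j$ and use $D_0/D_k\le K$ from Lemma 2.4. This proves (1.9) and (1.10).

For (1.11) we sum the losses $\ln(s/q)$. Since $s-q=pw(1+pq)\le2pw$, (3.1) gives

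$$\ln\frac sq\le\frac{2pw}\varrho=\frac2\varrho\big(p(1-p^2)w+p^3w\big)\le\frac2\varrho\big(p(1-\tau)+p^2w\big). \tag{3.5}$$

As $y\le2\ln(1+y)$ on $[0,1]$, (3.2) and Lemma 2.4 imply

$$\sum_{j<k}p_j^2w_j\le2\ln K.$$

Next let $c=i\kappa$, $f(\xi)=\min\{1,\sqrt{c\xi},\sqrt{c/\xi}\}$ and $\xi_j=(\lambda_{i+1}/\lambda_i)\Delta(\lambda^{(j)})$. By Lemma 2.5 we have $p_j\le f(\xi_j)$. The sequence $\xi_j$ and the function $f(\xi)/\xi$ are both decreasing, so that

$$\sum_{j<k}p_j(1-\tau_j)\le\sum_{j<k}\frac{f(\xi_j)}{\xi_j}(\xi_j-\xi_{j+1})\le\int_0^\infty\frac{f(\xi)}\xi\,d\xi=4+2\ln c.$$

Inserting both sums in (3.5), we find

$$\ln\prod_{j<k}\frac{s_j^2}{q_j^2}\le\frac8\varrho\,(2+\ln c+\ln K)\le\frac8\varrho\ln(8i\kappa K).$$

Together with $\tau_j\le s_j^2$ this proves (1.11).

(4) Condition (1.3) means $1-\gamma\le\alpha\le\beta\le1+\gamma$. The bound for $\kappa$ follows, and that for $K$ follows from (2.9). For $\mu\in[\lambda_i,\lambda_{i+1}]$, (2.1) gives $\nu_n(\mu)-1<\gamma$ and

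$$q(\mu)\le\frac{\gamma+(1-\gamma)\mu/\lambda_{i+1}}{\gamma+(1-\gamma)\mu/\lambda_i}\le\sigma.$$

If $\gamma=0$, then $B=A$ and we are in the exceptional case. If $\gamma>0$, the last inequality is strict for $\mu>\lambda_i$. Equality in (1.12) therefore forces $q(\lambda_i)=\sigma$. Since $\sigma>\gamma$, this means $\nu_{i+1}(\lambda_i)=1-\sigma$.

By the Courant–Fischer principle there is then an $x\ne0$ with $X^Tx=0$ and $(x,(A-\lambda_iI)x)\le(1-\sigma)(x,Bx)$. On the other hand,

$$(x,(A-\lambda_iI)x)\ge\Big(1-\frac{\lambda_i}{\lambda_{i+1}}\Big)(x,Ax)\ge(1-\sigma)(x,Bx).$$

So both inequalities are equalities. The first gives $Ax=\lambda_{i+1}x$. The second gives $Ax=(1-\gamma)Bx$, because $A-(1-\gamma)B\succeq0$. □

3.2. **Slowly converging iterates.**

We construct slow sequences of iterates for any given $B$, first near an eigenvector by linearization, and then at an interior level.

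**Lemma 3.1.** *For every $k$ there are initial vectors whose Rayleigh quotients tend to $\lambda_i$ from above and for which*

$$\frac{\lambda^{(k)}-\lambda_i}{\lambda^{(0)}-\lambda_i}\to q(\lambda_i)^{2k}.$$

*Proof.* Let $S_0=A-\lambda_iI$. Choose an eigenvector $z$ of $B^{-1}S_0$ with an eigenvalue $\nu>0$ such that $|1-\nu|=q(\lambda_i)$. Then $(z,S_0z)>0$. Take $x^{(0)}=x_i+tz$. Because $S_0x_i=0$, induction on $j\le k$ gives, as $t\to0$,

$$x^{(j)}=x_i+t(1-\nu)^jz+O(t^2),\qquad\lambda^{(j)}-\lambda_i=t^2(1-\nu)^{2j}(z,S_0z)+O(t^3).\qquad\square$$

**Lemma 3.2.** *Let $i=1$ and $\lambda_1<\lambda\le(\lambda_1+\lambda_2)/2$, and assume $q<1$ on $]\lambda_1,\lambda]$. Put $g=\nu_2(\lambda)-\nu_1(\lambda)$. Then there is an initial vector with $\lambda^{(0)}=\lambda$ such that*

$$\lambda^{(k)}-\lambda_1>\tfrac12(\lambda-\lambda_1)\quad\text{and}\quad W(\lambda^{(k)})>\tfrac12W(\lambda)\qquad\text{for }0\le k<\frac1{96g}.$$

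*Proof.* We keep the basis $Y$ of the level $\lambda$ during all steps, and write $h=-\nu_1(\lambda)$ and $\nu=\nu_2(\lambda)$. Since $v\le u$, we have $|y_1|^2=u+\varepsilon\in[L/2,L]$. Also $\|G_+\|\le L$. Choose the sign of $y_2$ so that $(y_1,y_2)\ge0$, and let $x^{(0)}=y_1+y_2$. By Theorem 1.1(1) no iterate has a Rayleigh quotient above $\lambda$.

Consider an iterate which, after scaling, has the form

$$x=y_1+\zeta y_2+z,\qquad z\in\operatorname{span}\{y_3,\dots,y_n\},\quad\zeta\ge0,\quad1-\zeta^2\le\tfrac18.$$

With $\delta=\lambda-\lambda(x)\ge0$ we have $\delta|x|^2=1-\zeta^2-(z,Sz)$. Hence $\zeta\le1$ and $|z|^2\le L(z,Sz)\le L/8$. It follows that $|x|\ge|y_1|-|z|\ge\sqrt{L/8}$, and so

$$\delta L\le8(1-\zeta^2)\le1. \tag{3.6}$$

Furthermore $|y_j|\le\sqrt L$ and $|x|\le|y_1|+|\zeta y_2+z|\le2\sqrt L$, which gives $\delta|(y_j,x)|\le2$.

The next iterate is $x-B^{-1}(S+\delta I)x$. By (2.2) its first two coordinates are

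$$\eta_1'=1+h-\delta h(y_1,x)\in[1-h,1+3h],\qquad\eta_2'=(1-\nu)\zeta-\delta\nu(y_2,x)\ge\zeta-3\nu.$$

We may assume $g=h+\nu<1/96$, since otherwise only $k=0$ occurs. Then $\eta_1'>0$ and $\zeta-3\nu>0$, so that

$$\zeta'=\frac{\eta_2'}{\eta_1'}\ge\frac{\zeta-3\nu}{1+3h}\ge\zeta-3g.$$

By induction, $\zeta_k\ge1-3kg$ and $1-\zeta_k^2\le6kg<1/16$ for $k<1/(96g)$. By (3.6), $\delta=\lambda-\lambda^{(k)}$ satisfies $\delta L<1/2$. The first assertion follows from $u\le L$.

For the second, the test vector $y_1$ gives $|\nu_1(\lambda-\delta)|\ge h(1-\delta|y_1|^2)$. Therefore

$$\frac{W(\lambda-\delta)}{W(\lambda)}\ge\frac{1-\delta(u+\varepsilon)}{1+\delta v}\ge1-\delta L>\frac12.\qquad\square$$

*Proof of Theorem 1.2.* An iterate with the Rayleigh quotient $\lambda_1$ is stationary and has zero error. For the upper bounds we may therefore assume that all Rayleigh quotients exceed $\lambda_1$. We have $W=D\Delta$ and $(1+q_*)/2\le\exp(-(1-q_*)/2)$, so that (3.4) gives the upper bound for $N_W$. Since $\lambda_2-\lambda^{(0)}\ge(\lambda_2-\lambda_1)/2$, (1.9) implies

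$$\lambda^{(k)}-\lambda_1\le2K\exp\big(-k(1-q_*)/2\big)\,(\lambda^{(0)}-\lambda_1),$$

which gives the upper bound for $N$.

For the lower bounds let $q_*>0$. Suppose first that $q_*=q(\lambda_1)$. By Lemmas 2.3 and 2.4 the function $D$ has a positive finite limit at $\lambda_1$, so that the limit in Lemma 3.1 also holds for $W(\lambda^{(k)})/W(\lambda^{(0)})$. For $k=N$ and for $k=N_W$ we obtain $\frac12\ge q_*^{2k}\ge1-2k(1-q_*)$. Thus $k\ge1/(4(1-q_*))$.

Otherwise $q_*=q(\lambda)>q(\lambda_1)$ for some $\lambda\in\,]\lambda_1,\bar\lambda]$. The numerator in (1.5) is $\max\{1-\nu_2(\lambda),\nu_n(\lambda)-1\}$. If it were equal to $\nu_n(\lambda)-1$, we would have $q(\lambda)\le\nu_n(\lambda_1)-1\le q(\lambda_1)$. Hence it equals $1-\nu_2(\lambda)$, and

$$\frac{q_*}{1-q_*}=\frac{1-\nu_2(\lambda)}{g}\le\frac1g.$$

Lemma 3.2 gives $N,N_W\ge1/(96g)$, which completes the proof. □

3.3. **Optimized steps and eigenvector approximations.**

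If the step is optimized by the Rayleigh–Ritz procedure, no condition on the scaling of $B$ remains. Define

$$\hat q(\lambda)=\frac{\nu_n(\lambda)-\nu_{i+1}(\lambda)}{\nu_n(\lambda)+\nu_{i+1}(\lambda)-2\nu_i(\lambda)}<1.$$

**Corollary 3.3.** *Let $B$ be any symmetric positive definite matrix. Suppose that each new iterate minimizes the Rayleigh quotient in a subspace which contains the current iterate $x$ and $B^{-1}(Ax-\lambda(x)x)$. If $\lambda^{(0)},\dots,\lambda^{(k)}\in\,]\lambda_i,\lambda_{i+1}[$, then Theorem 1.1(3) holds with $\hat q$ in place of the function $q$.*

*Proof.* The subspace contains $z=x-2(\nu_{i+1}+\nu_n)^{-1}B^{-1}Sx$. Its coordinates in the basis $Y$ show that $z\in C_{\hat q(\lambda)}(\lambda)$. Since $\Delta$ is increasing, Lemma 2.2 gives (3.1), which is all that the proof of part (3) requires. □

The corollary covers preconditioned steepest descent and the locally optimal method of [9] with one vector. For $i=1$ the number $\hat q(\lambda_1)$ is Samokish's factor, so that we obtain a version of his estimate for all of $]\lambda_1,\lambda_2[$.

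If $\lambda_1=\dots=\lambda_i$, the estimates also control the eigenvector approximations. The angle $\chi$ between $x$ and the eigenspace of $\lambda_1$ satisfies $\lambda(x)-\lambda_1\ge(\lambda_{i+1}-\lambda_1)\sin^2\chi$. For $\lambda(x)<\lambda_{i+1}$ this is the familiar inequality $\tan^2\chi\le\Delta(\lambda(x))$.

## 4. CONCLUSION

Between two consecutive eigenvalues, a step of PINVIT with $q(\lambda)<1$ maps the level set of the Rayleigh quotient into a cone of opening $q(\lambda)$ and tilt $p(\lambda)$. The tilt can slow down single steps considerably. For a fixed symmetric preconditioner its cumulative effect is bounded, since it has to be paid for by a decrease of $D$. The spectrum of $B^{-1}(A-\lambda I)$ therefore yields convergence rates on the entire interval. In the lower half of the first gap above a simple eigenvalue, it determines the worst-case halving time up to a logarithmic factor. We have not obtained corresponding lower bounds for the upper half of that gap or for the higher intervals.

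## APPENDIX A. A PRECONDITIONER WITH ONE POOR DIRECTION

We verify the claims made for the example in Section 1.

**Lemma A.1.** *Let $i=1$, $B_0\succeq A$ and $(b,x_1)(b,x_2)\ne0$, and let $B=B_0+\omega bb^T$ with $\omega\ge1$. There are constants $c_1,c_2>0$, depending only on $A$, $B_0$ and $b$, such that:*

(a) *$1-q(\lambda)\ge c_1\omega^{-1/2}$ on $[\lambda_1,\lambda_2]$, and $K\le c_2\omega$.*

(b) *If $s<\lambda_1$ and (1.3) holds for $A-sI$ with a constant $\gamma_s$, then the corresponding factor in (1.4) satisfies $1-\sigma_s\le c_2/\omega$.*

*Proof.* (a) Since $A\preceq B$, we have $\nu_n\le1$ and hence $1-q=(\nu_2-\nu_1)/(1-\nu_1)$. Let $\nu_j^0$ be the eigenvalues belonging to $B_0$. Ostrowski's theorem gives $|\nu_j|\le|\nu_j^0|$. Thus $1-\nu_1$ is bounded uniformly in $\lambda$ and $\omega$, and it remains to bound $\nu_2-\nu_1$ from below.

Let $\mu$ be the minimum of the Rayleigh quotient on $b^\perp$. Then $\mu>\lambda_1$, because $x_1\notin b^\perp$. Also $\mu<\lambda_2$, as the vector $(b,x_2)x_1-(b,x_1)x_2\in b^\perp$ shows. Fix $\lambda_1<\mu_-<\mu<\mu_+<\lambda_2$. The quadratic forms of $B$ and $B_0$ agree on $b^\perp$, so the Courant–Fischer principle gives

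$$\nu_2(\lambda)\ge\frac{\mu-\mu_-}{\|B_0\|}\quad\text{for }\lambda\le\mu_-,\qquad-\nu_1(\lambda)\ge\frac{\mu_+-\mu}{\|B_0\|}\quad\text{for }\lambda\ge\mu_+.$$

For $\lambda\in[\mu_-,\mu_+]$ we compare determinants. Using $0<\nu_l\le\nu_l^0$ for $l\ge3$, we get

$$|\nu_1|\nu_2\ge|\nu_1^0|\nu_2^0\,\frac{\det B_0}{\det B}=\frac{|\nu_1^0|\nu_2^0}{1+\omega(b,B_0^{-1}b)}.$$

The numerator has a positive minimum on $[\mu_-,\mu_+]$, and $\nu_2-\nu_1\ge2\sqrt{|\nu_1|\nu_2}$. This proves the bound for $q$. Moreover, $K\le(\|B_0\|+\omega|b|^2)\|B_0^{-1}\|$.

(b) The number $1-\gamma_s$ is at most the smallest eigenvalue of $B^{-1}(A-sI)$. Since $(b,B^{-1}b)\le1/\omega$,

$$1-\gamma_s\le\frac{(b,B^{-1}b)}{(b,(A-sI)^{-1}b)}\le\frac{\lambda_1-s}{\omega\,(b,x_1)^2}.$$

Consequently,

$$1-\sigma_s=(1-\gamma_s)\frac{\lambda_2-\lambda_1}{\lambda_2-s}\le\frac{\lambda_2-\lambda_1}{\omega\,(b,x_1)^2}.\qquad\square$$
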